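\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Gr}{\mathrm{Gr}}
\newcommand{\Fl}{\mathrm{Fl}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\SL}{\mathrm{SL}}
\newcommand{\F}{\mathcal{F}}

\title{Flag Geometry by Gluing:\\ A Short Proof of the Layerwise Alignment Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An interface between two layers of a deep network determines a pair of subspaces, defined up to a change of coordinates. The main theorem of Xiao, Sui and Ruan states that such pairs are stratified by intersection dimension, and that the nested pairs form the unique closed stratum, to which all others degenerate. We prove this with a single construction: two linear maps that agree on the intersection of their domains glue to one map. That map gives the orbits, all their closures, and the one-parameter degenerations. No normal form or structure theory of algebraic groups is needed. The original statement also calls the closed stratum polystable for the Pl\"ucker linearization, treating the two properties as equivalent. With ``polystable'' read as ``having a closed orbit'', we prove the whole theorem. With the standard meaning from geometric invariant theory, we show that this clause is false in every nontrivial case, and we determine the correct polystable locus.
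\end{abstract}

\section{Introduction}

Adjacent layers of a deep network meet in a common space $\mathbb{R}^d$. One layer writes into a subspace and the next reads from another, and alignment describes how the two are placed. Xiao, Sui and Ruan~\cite{xsr} ask what remains of this relative position when the coordinates may change freely. Their answer \cite[Theorem~4.1]{xsr} concerns the action of $\GL(d)$ on pairs $(V,U)\in\Gr(r_1,d)\times\Gr(r_2,d)$: the strata are indexed by $\dim(V\cap U)$, and the flag locus $V\subseteq U$ is the only closed one.

The proofs we know handle two questions separately. One construction shows that pairs with equal intersection dimension are equivalent. A second, a curve written in an adapted basis, shows that the intersection can grow in a limit. We observe that the first construction already answers the second question. It begins with an isomorphism between two intersections. If it begins with an \emph{injection} instead, it produces a possibly singular matrix carrying one pair onto the other, and every matrix is a limit of invertible ones.

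The paper makes two contributions.
\textbf{(1) A proof by one construction} (Theorem~\ref{thm:main}): we obtain every assertion of \cite[Theorem~4.1]{xsr} about strata, closedness and degeneration, together with the closure of each stratum.
\textbf{(2) A correction} (Proposition~\ref{prop:git}): the identification of ``closed'' with ``Pl\"ucker-polystable'' in part~(3) of that theorem fails under the standard definition. We therefore do not prove that literal clause. We disprove it and give its replacement.

\section{Related Works}

The orbit structure of pairs of subspaces is classical, so our claim concerns only its proof.

\paragraph{The alignment theorem.}
The argument of \cite[Appendix~B]{xsr} quotes transitivity on each stratum as standard. It then puts a pair in normal form and computes its limit under a diagonal subgroup. Finally it appeals to Borel subgroups, projectivity of parabolic quotients and the Hilbert--Mumford criterion. Our one-parameter subgroup is, up to choices, a coordinate-free form of theirs.

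\paragraph{Orbits and their closures.}
The classification by intersection dimension appears in \cite[\S2.4]{smirnov} and is a case of \cite[Example~2.10]{mwz}. Matsuki \cite[Lemma~6.1]{matsuki} records the usual proof by extending bases of the intersections, and Lemma~\ref{lem:glue}(a) below is that argument. The closure order is a case of the Ehresmann--Chevalley theorem on pairs of flags. Magyar \cite[Theorem~1 and \S3]{magyar} proves this more general theorem by elementary means, using explicit curves for simple moves and a combinatorial argument that chains the moves together. Perturbing a map by a multiple of the identity is a standard device, used for example by Riedtmann~\cite{riedtmann} to degenerate modules. We have not seen the transitivity argument used to produce the degenerations, although so elementary an observation may be folklore.

\paragraph{Geometric invariant theory.}
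Semistability of configurations of subspaces is decided by a numerical criterion of Mumford~\cite{mfk}, extended by Dolgachev \cite[Theorem~11.1]{dolgachev} and Hu \cite[Theorem~2.2]{hu}. The $\SL(d)$ part of Proposition~\ref{prop:git} can be deduced from that criterion. We verify it directly, using the same diagonal test matrices.

\section{Pairs of Subspaces: The Setting}
\label{sec:setting}

Let $K$ be $\mathbb{R}$ or $\mathbb{C}$, and fix $0\le r_1\le r_2\le d$. Put
\[
E=K^d,\qquad G=\GL(d),\qquad X=\Gr(r_1,d)\times\Gr(r_2,d),
\]
with the action $g\cdot(V,U)=(gV,gU)$.

\begin{definition}[Strata and Flags]
Let $X_k$ and $X_{\ge k}$ be the sets of pairs with $\dim(V\cap U)=k$ and $\dim(V\cap U)\ge k$, respectively. The \emph{flag locus} is $\F=\{(V,U)\in X:V\subseteq U\}$. The \emph{flag variety} $\Fl(r_1,r_2;d)$ is the set of chains $V\subseteq U\subseteq E$ of dimensions $r_1,r_2$, with its usual structure given by the Pl\"ucker coordinates of $V$ and $U$.
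\end{definition}

We write $B_V$ for a matrix whose columns are a basis of $V$. We use two facts from the construction of the Grassmannian. On each standard affine chart, $B_V$ can be chosen so that every entry is $0$, $1$ or a coordinate of the chart. Also, the column span is a continuous function of a matrix of full column rank.

Closures may be taken in either the Zariski or the Euclidean topology. Our closed sets will be given by polynomial equations and our limits will be Euclidean, so one proof covers both.

\section{Orbit Geometry of a Layer Interface}

We can now state the theorem. Its three parts correspond to those of \cite[Theorem~4.1]{xsr}.

\begin{theorem}[Layerwise Flag Geometry]
\label{thm:main}
The action of $G$ on $X$ has the following properties.
\begin{enumerate}
\item The nonempty sets $X_k$ are exactly the orbits. Each is locally closed and has closure $X_{\ge k}$, so they stratify $X$.
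\item The locus $\F$ is a closed subvariety, canonically isomorphic to $\Fl(r_1,r_2;d)$.
\item The locus $\F$ is the stratum of largest intersection dimension. It lies in the closure of every orbit and is the only closed orbit. Moreover, for each $x\in X$ there is a one-parameter subgroup $\lambda\colon K^\times\to G$ with $\lim_{t\to0}\lambda(t)\cdot x\in\F$.
\end{enumerate}
Proof in Appendix~\ref{app:main}.
\end{theorem}

\paragraph{Consequences for alignment measures.}
The theorem recovers the description of invariant observables in \cite[Corollary~4.2]{xsr}. It also shows that no informative observable is both invariant and continuous.

\begin{corollary}[Invariant Observables]
A $G$-invariant function $f\colon X\to\mathbb{R}$ depends only on $\dim(V\cap U)$. If it is continuous, it is constant.
\end{corollary}

\begin{proof}
By part~(1), $f$ is constant on each $X_k$. A continuous $f$ is then constant on each orbit closure, and all these closures contain $\F$.
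\end{proof}

\section{Why the Closed Stratum is Not Polystable}
\label{sec:git}

Part~(3) of \cite[Theorem~4.1]{xsr} presents uniqueness of the closed stratum as equivalent to uniqueness of the polystable stratum. To compare the two we recall the standard definition, taking $K=\mathbb{C}$. A real pair is tested through its complexification.

\begin{definition}[Pl\"ucker Polystability]
\label{def:git}
For $x=(V,U)$, let $v\in\Lambda^{r_1}E$ and $u\in\Lambda^{r_2}E$ be the wedge products of bases of $V$ and $U$, and put $\hat x=v\otimes u$. Let $H$ be $\GL(d)$ or $\SL(d)$. The point $x$ is \emph{semistable} if some $H$-invariant homogeneous polynomial of positive degree on $\Lambda^{r_1}E\otimes\Lambda^{r_2}E$ is nonzero at $\hat x$. It is \emph{polystable} if, in addition, its $H$-orbit is closed in the set of semistable points.
\end{definition}

\begin{proposition}[The Polystable Locus]
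\label{prop:git}
Suppose that $X$ is not a single point.
\begin{enumerate}
\item For $H=\GL(d)$, no point is semistable.
\item For $H=\SL(d)$, a pair is semistable if and only if $V\oplus U=E$, and every such pair is polystable.
\end{enumerate}
In particular, no point of $\F$ is polystable for either group. Proof in Appendix~\ref{app:git}.
\end{proposition}

\paragraph{The smallest example.}
Take two lines in the plane, spanned by $v$ and $u$. The basic $\SL(2)$-invariant is $\det(v,u)$, and it vanishes exactly on the flag locus. Distinct lines are polystable, whereas coincident lines have a closed orbit and are not even semistable.

\begin{remark}[Where the two notions separate]
Step~2 of \cite[Appendix~B]{xsr} uses the fact that closed orbits in the semistable locus are polystable, without checking that flags lie in that locus. Step~1 excludes the other strata by their limits in $\F$, but a limit outside the semistable locus does not obstruct polystability. What the two steps establish is the closed-orbit statement of Theorem~\ref{thm:main}(3).
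\end{remark}

\section{Discussion and Limitations}

The algebraic group theory in \cite[Appendix~B]{xsr} can be deleted without harming its closed-orbit conclusion. What remains, completed by \cite[Lemma~6.1]{matsuki}, is the simplest earlier route we know, and it is the fair point of comparison. That route needs a transitivity argument, then a normal form and a limit computation, and it exhibits only degenerations to $\F$. The present proof keeps the transitivity argument, replaces the rest by the segment from one matrix to the identity, and reaches every point of every orbit closure in one step.

The method is specific to two subspaces. Three distinct coplanar lines in $K^3$ have the same pairwise intersections as three independent lines, yet no linear map sends the first triple onto the second. We do not address the results of~\cite{xsr} on training dynamics or attention heads.

\section{Conclusion}

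One pair of subspaces degenerates to another of the same dimensions exactly when a linear map carries the first onto the second. Every pair can be projected onto a nested pair, so the flag variety is the unique closed orbit. This is the sense in which flag geometry is canonical at a layer interface.

\section*{Supplementary Information}
\appendix
\numberwithin{equation}{section}

\section{Proof of Theorem~\ref{thm:main} (Layerwise Flag Geometry)}
\label{app:main}

\begin{lemma}[Gluing]
\label{lem:glue}
Let $(V,U)\in X_k$ and $(V',U')\in X_{\ge k}$. There is a linear map $A\colon E\to E$ with $AV=V'$ and $AU=U'$. It can be chosen
\begin{enumerate}
\item[(a)] invertible, if $(V',U')\in X_k$;
\item[(b)] with $A^2=A$, if $V\cap U\subseteq V'\subseteq U'=U$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose a linear injection $V\cap U\to V'\cap U'$, and extend it to isomorphisms $f\colon V\to V'$ and $h\colon U\to U'$. These agree on $V\cap U$, so
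\[
A(v+u)=f(v)+h(u)\qquad(v\in V,\ u\in U)
\]
is a well-defined linear map from $V+U$ onto $V'+U'$. Extend it by zero on a complement of $V+U$.

In case~(a) both sums have dimension $r_1+r_2-k$, so the map between them is bijective. Extend it by an isomorphism of complements instead. In case~(b) take the injection to be the inclusion and $h$ to be the identity. Then $A$ has image $U$ and fixes $U$ pointwise.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{1. Orbits and closures.}
Intersection dimension is $G$-invariant, so the nonempty $X_k$ are the orbits by Lemma~\ref{lem:glue}(a). Since
\[
\dim(V\cap U)=r_1+r_2-\operatorname{rank}\,[\,B_V\ \ B_U\,],
\]
the set $X_{\ge k}$ is defined on each chart by the vanishing of minors. Hence it is closed, and $X_k=X_{\ge k}\setminus X_{\ge k+1}$ is locally closed.

Given $x=(V,U)\in X_k$ and $x'=(V',U')\in X_{\ge k}$, take $A$ from the lemma and set
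\begin{equation}
g_t=A+t(I-A).
\label{eq:segment}
\end{equation}
The polynomial $\det g_t$ equals $1$ at $t=1$, so $g_t\in G$ for all but finitely many $t$. As $t\to0$, the matrices $g_tB_V$ and $g_tB_U$ tend to $AB_V$ and $AB_U$, which are basis matrices of $V'$ and $U'$. Thus $g_t\cdot x\to x'$, and the closure of $X_k$ is $X_{\ge k}$.

\medskip\noindent
\textbf{2. The flag locus.}
We have $\F=X_{r_1}=X_{\ge r_1}$, so $\F$ is a Zariski-closed orbit. It is irreducible because $G$ is. The identification $(V,U)\mapsto(V\subseteq U\subseteq E)$ with $\Fl(r_1,r_2;d)$ is the identity in Pl\"ucker coordinates.

\medskip\noindent
\textbf{3. The unique closed orbit.}
Every orbit $X_k$ has $k\le r_1$, so its closure contains $\F$, and no other orbit is closed. Given $x=(V,U)$, choose $V'$ of dimension $r_1$ with $V\cap U\subseteq V'\subseteq U$, and take $A$ from Lemma~\ref{lem:glue}(b). Since $A^2=A$, Eq.~\eqref{eq:segment} gives $g_sg_t=g_{st}$. So $\lambda(t)=g_t$ is a one-parameter subgroup, and $\lambda(t)\cdot x\to(V',U)\in\F$ by step~1.
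\end{proof}

\section{Proof of Proposition~\ref{prop:git} (The Polystable Locus)}
\label{app:git}

This appendix is needed only for the correction in Section~\ref{sec:git}.

\begin{proof}
Since $X$ is not a point, $r_1<d$ and $r_2>0$. Suppose that some element of $H$ multiplies $\hat x$ by $2^e$ with $e>0$. Every invariant homogeneous polynomial $p$ of degree $m>0$ then satisfies $p(\hat x)=2^{em}p(\hat x)$. Hence $p(\hat x)=0$, and $x$ is not semistable.

\medskip\noindent
\textbf{1. The group $\GL(d)$.}
The element $2I$ multiplies every $\hat x$ by $2^{r_1+r_2}$.

\medskip\noindent
\textbf{2. The group $\SL(d)$.}
For a decomposition $E=S\oplus C$ with $\dim S=n$, let $g\in\SL(d)$ act by $2^{d-n}$ on $S$ and by $2^{-n}$ on $C$.

If $V+U\ne E$, take $S=V+U$. Then $g$ multiplies $\hat x$ by $2^e$ with $e=(d-n)(r_1+r_2)>0$.

If $V\cap U\ne0$, take $S=V\cap U$. Then $V=S\oplus(V\cap C)$ is preserved by $g$, which has determinant
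\[
2^{\,n(d-n)-n(r_1-n)}=2^{\,n(d-r_1)}
\]
on $V$. The same holds for $U$ with $r_2$ in place of $r_1$. So $g$ multiplies $\hat x$ by $2^e$ with $e=n(2d-r_1-r_2)>0$.

A semistable pair therefore satisfies $V\oplus U=E$. Conversely, at such a pair the $\SL(d)$-invariant linear form $v\otimes u\mapsto v\wedge u\in\Lambda^dE\cong\mathbb{C}$ is nonzero. The semistable locus is thus $X_0$ if $r_1+r_2=d$, and is empty otherwise. In the first case it is one $\GL(d)$-orbit by Lemma~\ref{lem:glue}(a). It is also one $\SL(d)$-orbit, because scalars act trivially on $X$ and every invertible complex matrix has a scalar multiple of determinant~$1$. This orbit is the whole semistable locus, so it is closed there and its points are polystable.

Finally, $V\subseteq U$ and $V\oplus U=E$ together force $V=0$ and $U=E$, which would make $X$ a point. Hence no point of $\F$ is semistable.
\end{proof}

\end{document}
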